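# The Complexity of Synchronous Information Flow Security up to Trace Equivalence

Claude

*Autonomous unpublished manuscript*

**Abstract.** For finite synchronous machines with a high and a low agent, restrictiveness is decidable in polynomial time and implies nondeducibility on strategies, which is EXPSPACE-complete. Restrictiveness, however, depends on a machine's internal states and not only on its traces. This paper asks which machines have the same traces as some restrictive machine. They are shown to be exactly the unions of deterministic noninterfering machines, and recognising them among finite machines is 2EXPSPACE-complete. A strictly larger class consists of the machines whose traces can be given positive, history-dependent probabilities that satisfy probabilistic noninterference. Recognising these is undecidable, and indeed $\Pi^0_3$-complete. Both lower bounds hold for finite machines that satisfy nondeducibility on strategies.

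## 1 Introduction

There are two traditional ways to argue that a nondeterministic system keeps the activity of a high agent $H$ secret from a low agent $L$. One is to show that no behaviour of $H$ can make any view of $L$ impossible. This is *nondeducibility on strategies* (NDS) [26]. The other is to exhibit an unwinding relation, which matches the effects of different $H$ actions step by step. This is *restrictiveness* (RES) [14]. Cassez, van der Meyden and Zhang [6] studied both for synchronous machines. They proved that RES is strictly stronger than NDS, and that on finite machines RES is in polynomial time while NDS is EXPSPACE-complete.

Their paper closes by observing that secure machines without an unwinding would call for another verification method. An obvious candidate is to rewrite the machine first. An unwinding can fail to exist merely because a hidden choice is made too early or too late, and in refinement proofs such accidents are repaired with history and prophecy variables [1]. The agents cannot detect a rewriting that preserves traces. So we ask: *which machines have the same traces as a restrictive machine, and how hard is it to tell?*

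**Our Contribution.** We work in the two-agent synchronous model of [6], with finite sets of actions and observations. Write tRES for the class just described. We prove that a machine is in tRES exactly when each of its traces belongs to a deterministic noninterfering refinement. If a finite machine is equivalent to any restrictive machine, it is equivalent to one of doubly exponential size, and this growth cannot be avoided. Membership is 2EXPSPACE-complete. Thus making the tractable notion independent of the presentation makes it strictly harder than the notion it was meant to establish.

Rewriting does not account for all secure machines. There is a machine that leaks nothing when its one choice is made by a fair coin, yet has no restrictive refinement at all. It is the Popescu–Rohrlich box [20] from the study of Bell inequalities. This leads to a second class, sPNI, of machines whose traces form the support of a process satisfying probabilistic noninterference [10]. The probabilities may depend on the whole history. The classes form a strict chain:

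| Notion, strongest first | Complexity on finite machines | Source |
|---|---|---|
| RES | polynomial time | [6] |
| tRES | 2EXPSPACE-complete | Theorem 2 |
| sPNI | $\Pi^0_3$-complete | Theorem 3 |
| NDS | EXPSPACE-complete | [6] |

The undecidability of sPNI may be unexpected, since the input contains no numbers. Its cause is that security can *force* a nondeterministic choice to be exactly uniform. We also obtain a finite machine that can be made probabilistically secure without losing a trace, but not by any computable assignment of probabilities.

**Outline of the paper.** Section 2 gives the model and the four notions, and proves the containments. Section 3 treats tRES and Section 4 treats sPNI. Section 5 reviews earlier work, and Section 6 concludes.

## 2 Semantic Model and Notions of Security

### 2.1 Synchronous Machines

Following [6], a *machine* is a tuple $M=\langle S,A,s_0,\to,O,\mathit{obs}\rangle$. Here $S$ is a set of states with initial state $s_0$, the set of joint actions is $A=A_H\times A_L$, and $\to\;\subseteq S\times A\times S$. The maps $\mathit{obs}_H,\mathit{obs}_L:S\to O$ give the agents' observations. Every state has at least one successor under every joint action.

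The sets $A_H$, $A_L$ and $O$ are always finite and nonempty. The machine is *finite* if $S$ is. It is *scheduled* if, at each state, the transitions depend on the action of at most one agent.

### 2.2 Traces and Views

Let $\Gamma=A_H\times A_L\times O\times O$. The *trace* of a run $s_0\,(a_1,b_1)\,s_1\cdots(a_n,b_n)\,s_n$ is the word
$$(a_1,b_1,x_1,y_1)\cdots(a_n,b_n,x_n,y_n)\in\Gamma^*,\qquad x_i=\mathit{obs}_H(s_i),\quad y_i=\mathit{obs}_L(s_i).$$
Its *$H$ view* is $(a_1,x_1)\cdots(a_n,x_n)$ and its *$L$ view* is $(b_1,y_1)\cdots(b_n,y_n)$. We compare only machines with the same alphabets and initial observations, so the latter are omitted.

Write $\mathrm{Tr}(M)$ for the set of traces. We say that $M'$ *refines* $M$ if $\mathrm{Tr}(M')\subseteq\mathrm{Tr}(M)$, and is *equivalent* to $M$ if equality holds.

An *$H$ strategy* is a function $\pi:(A_H\times O)^*\to A_H$. A trace is *consistent* with $\pi$ if each $a_i$ is the value of $\pi$ on the $H$ view of the first $i-1$ letters.

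### 2.3 Notions of Information Flow Security

#### 2.3.1 Nondeducibility on Strategies and Restrictiveness

A machine is in NDS if the set of $L$ views of traces consistent with $\pi$ is the same for all $\pi$.

An *unwinding* is a symmetric relation $\sim$ on $S$ such that:

1. $s_0\sim s_0$;
2. $s\sim t$ implies $\mathit{obs}_L(s)=\mathit{obs}_L(t)$;
3. if $s\sim t$ and $s\xrightarrow{(a,b)}s'$, then for every $a'\in A_H$ there is $t'$ with $t\xrightarrow{(a',b)}t'$ and $s'\sim t'$.

A machine is in RES if it has an unwinding. In that case its largest unwinding relates every reachable state to itself [6, Section 5]. The proof of this fact does not use finiteness.

#### 2.3.2 Trace Restrictiveness

**Definition 1.** $M\in\mathrm{tRES}$ if $M$ is equivalent to some machine in RES, finite or not.

**Definition 2.** A *secure resolution* of $M$ is a pair of functions $f:A^+\to O$ and $g:A_L^+\to O$ with the following property. For every sequence $(a_1,b_1)\cdots(a_n,b_n)$ of joint actions, the observations
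$$x_i=f\big((a_1,b_1)\cdots(a_i,b_i)\big),\qquad y_i=g(b_1\cdots b_i)$$
yield a trace of $M$. These traces are *produced* by the resolution.

A secure resolution is thus a deterministic, possibly infinite, refinement of $M$ that is noninterfering in the sense of [9].

**Proposition 1.** *$M\in\mathrm{tRES}$ iff every trace of $M$ is produced by a secure resolution of $M$.*

*Proof.* For $\alpha\in A^*$, let $\alpha_L$ be its sequence of $L$ actions.

Both sides depend only on $\mathrm{Tr}(M)$, so for the forward direction we may assume $M\in\mathrm{RES}$. Let $\sim$ be its largest unwinding, and fix a run $r$. Choose states $t_\beta$ for $\beta\in A_L^*$ so that $t_\epsilon=s_0$ and $t_{\beta b}$ is a successor of $t_\beta$ under some $(a,b)$. When $\beta$ is a prefix of $L$'s actions in $r$, take the corresponding state of $r$.

Next choose states $u_\alpha\sim t_{\alpha_L}$ for $\alpha\in A^*$ so that $u_\epsilon=s_0$ and $u_\alpha\xrightarrow{(a,b)}u_{\alpha(a,b)}$. Condition 3 makes this possible. Along the actions of $r$ we can take the states of $r$, because they are related to themselves. By condition 2, the functions $f(\alpha)=\mathit{obs}_H(u_\alpha)$ and $g(\beta)=\mathit{obs}_L(t_\beta)$ form a secure resolution. It produces the trace of $r$.

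Conversely, build a machine whose states are $s_0$ and the pairs $(\rho,\alpha)$, where $\rho=(f,g)$ is a secure resolution and $\alpha\in A^+$. The first step chooses $\rho$, and every step appends its joint action to $\alpha$. At $(\rho,\alpha)$ the agents observe $f(\alpha)$ and $g(\alpha_L)$. This machine is equivalent to $M$. Relating $s_0$ to itself, and $(\rho,\alpha)$ to $(\rho,\alpha')$ when $\alpha_L=\alpha'_L$, gives an unwinding. ∎

#### 2.3.3 Supports of Probabilistic Noninterference

An *implementation* of $M$ is a function $p:\Gamma^*\to[0,1]$ that vanishes outside $\mathrm{Tr}(M)$ and satisfies
$$p(\epsilon)=1,\qquad \sum_{x,y}p\big(\tau\,(a,b,x,y)\big)=p(\tau)\quad\text{for all }\tau,a,b.$$
So $p(\tau)$ is the probability of the observations in $\tau$ when the agents play the actions in $\tau$. The implementation is *faithful* if $p(\tau)>0$ for every $\tau\in\mathrm{Tr}(M)$.

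For an $L$ view $\lambda$, let $\Pr_\pi(\lambda)$ be the sum of $p(\tau)$ over the traces consistent with $\pi$ that have $L$ view $\lambda$. The implementation is *secure* if $\Pr_\pi(\lambda)$ never depends on $\pi$. This is Gray's probabilistic noninterference [10] in the present model. Letting $L$ act adaptively, or letting the agents randomise, only takes linear combinations of the same equations.

**Definition 3.** $M\in\mathrm{sPNI}$ if $M$ has a faithful secure implementation.

**Proposition 2.** *$M\in\mathrm{sPNI}$ iff every trace of $M$ has positive probability in some secure implementation.*

*Proof.* One direction is immediate. For the other, enumerate the traces as $\tau_1,\tau_2,\dots$ and choose secure implementations $p_j$ with $p_j(\tau_j)>0$. Then $\sum_j2^{-j}p_j$ is faithful and secure. ∎

**Theorem 1.** $\mathrm{RES}\subset\mathrm{tRES}\subset\mathrm{sPNI}\subset\mathrm{NDS}$, *and finite machines show that each containment is strict.*

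*Proof.* The first containment is trivial. A secure resolution is a secure implementation with values in $\{0,1\}$, so Propositions 1 and 2 give the second. In a faithful implementation, $\Pr_\pi(\lambda)>0$ iff some trace consistent with $\pi$ has $L$ view $\lambda$. This gives the third. Strictness is shown by the examples below. ∎

In the examples, actions are bits. Actions not mentioned are ignored, observations not mentioned are $\bot$, and the machine stays in a sink after step 2.

**Example 1** (in tRES, not in RES; compare [6, Example 2]). At step 2, $L$ observes an arbitrary bit. The bit is chosen invisibly at step 1 if $H$'s first action is 1, and at step 2 otherwise. An unwinding would have to relate a state in which the bit is still open to one in which it is fixed, which conditions 2 and 3 forbid. Always choosing at step 2 gives an equivalent restrictive machine.

**Example 2** (in sPNI, not in tRES). At step 1, $H$ plays $a$ and observes an arbitrary bit $x$. At step 2, $L$ plays $b$ and observes $y=x\oplus ab$. If $x$ is uniform then so is $y$, whatever $H$ does, so the machine is in sPNI.

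A secure resolution would supply bits $x_0,x_1,y_0,y_1$ with $x_a\oplus y_b=ab$ for all $a,b$. These four equations sum to $0=1$. By Proposition 1, no restrictive machine even refines this one. This is the Popescu–Rohrlich box [20]. Security stops $a$ from influencing $L$'s observation, and the order of time stops $b$ from influencing $H$'s.

**Example 3** (in NDS, not in sPNI). At step 1, $H$ observes an arbitrary bit $x$. At step 2, $L$ observes an arbitrary bit if $x=0$, and $H$'s second action if $x=1$. The case $x=0$ supplies all $L$ views under every strategy. Now take two strategies that differ only in their response to $x=1$. The probabilities that $L$ observes 1 differ by the probability of $x=1$, which is positive in a faithful implementation.

## 3 Trace Restrictiveness

This section proves the following result.

**Theorem 2.** *For finite machines, tRES is 2EXPSPACE-complete under polynomial-time reductions. Hardness holds for machines in NDS in which $H$ has two actions.*

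### 3.1 2EXPSPACE-Easiness

We compute a greatest restrictive refinement of $M$. For $T\subseteq S$, let $\delta_{(a,b,x,y)}(T)$ be the set of $(a,b)$-successors of states in $T$ at which $H$ observes $x$ and $L$ observes $y$. Extend $\delta$ to words, so that $\tau\in\mathrm{Tr}(M)$ iff $\delta_\tau(\{s_0\})\ne\varnothing$.

A *family* is a set of nonempty subsets of $S$. Let $K_0=\{\{s_0\}\}$. For families $K$ and $K'$, write $K\overset{b,y}{\Longrightarrow}K'$ if
$$\forall T\in K\ \ \forall a\in A_H\ \ \exists x\in O:\quad \delta_{(a,b,x,y)}(T)\in K'.$$
Call a set $\mathcal W$ of families *closed* if, for all $K\in\mathcal W$ and $b\in A_L$, there are $y\in O$ and $K'\in\mathcal W$ with $K\overset{b,y}{\Longrightarrow}K'$. Unions of closed sets are closed, so there is a largest closed set $\mathcal W^*$.

If $K_0\in\mathcal W^*$, define a machine $M^\sharp$ as follows.

- The states are the tuples $(T,K,x,y)$ with $T\in K\in\mathcal W^*$ and $x,y\in O$. At such a state $H$ observes $x$ and $L$ observes $y$.
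- The initial state is $(\{s_0\},K_0,\mathit{obs}_H(s_0),\mathit{obs}_L(s_0))$.
- There is an $(a,b)$-transition from $(T,K,x,y)$ to $(T',K',x',y')$ iff $K\overset{b,y'}{\Longrightarrow}K'$ and $T'=\delta_{(a,b,x',y')}(T)$.

Since $\mathcal W^*$ is closed, every state has a successor under every joint action.

**Lemma 1.** *If $K_0\notin\mathcal W^*$, then $M$ has no secure resolution. Otherwise $M^\sharp$ is a restrictive refinement of $M$, and every trace produced by a secure resolution of $M$ is a trace of $M^\sharp$.*

*Proof.* Let $(f,g)$ be a secure resolution. For $\beta\in A_L^*$, let $K_\beta$ consist of the sets $\delta_\tau(\{s_0\})$, where $\tau$ ranges over the produced traces with $L$ actions $\beta$. Then $K_\epsilon=K_0$ and $K_\beta\overset{b,\,g(\beta b)}{\Longrightarrow}K_{\beta b}$. So the $K_\beta$ form a closed set, and $K_0\in\mathcal W^*$. Every produced trace is the trace of a run of $M^\sharp$ through these families.

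Now suppose $K_0\in\mathcal W^*$. After a trace $\tau$, the first component of the state of $M^\sharp$ is $\delta_\tau(\{s_0\})$, and it is nonempty. So $M^\sharp$ refines $M$.

Relate two states of $M^\sharp$ when they agree on $K$ and $y$. If one moves under $(a,b)$ to a state with components $K'$ and $y'$, then $K\overset{b,y'}{\Longrightarrow}K'$. By the definition of this relation, the other can move under any $(a',b)$ to a state with the same $K'$ and $y'$. Hence we have an unwinding. ∎

By Proposition 1 and Lemma 1, $M\in\mathrm{tRES}$ iff $K_0\in\mathcal W^*$ and $\mathrm{Tr}(M)\subseteq\mathrm{Tr}(M^\sharp)$. If $|S|=n$, there are at most $2^{2^n}$ families. We can therefore compute $\mathcal W^*$, by repeated deletion, and then $M^\sharp$ in doubly exponential time. Inclusion of nondeterministic finite automata (NFAs) is in PSPACE, which gives the upper bound.

### 3.2 2EXPSPACE-Hardness

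#### 3.2.1 A Quantified Acceptance Problem

The problem QA takes an NFA $B$ over an alphabet $V\times C\times\{0,1\}$ and asks whether
$$\forall v\in V^*\ \ \exists c\in C^{|v|}\ \ \forall e\in\{0,1\}^{|v|}:\quad B\text{ accepts }v\otimes c\otimes e.$$
Here $\otimes$ combines words letter by letter. The next lemma is an application of Stockmeyer's yardstick method [25]; see [11] for related bounds. We include a proof of the form we need.

**Lemma 2.** *QA is 2EXPSPACE-hard under polynomial-time reductions.*

*Proof.* Fix a deterministic one-tape Turing machine $Z$ that runs in doubly exponential space and whose initial state is not accepting. Given an input $w$, choose $n\ge|w|+2$, polynomial in $|w|$, so that $Z$ uses at most $2^m$ tape squares, where $m=2^n$.

*Rulers.* A *cell* consists of $n$ address bits followed by a value bit. The two kinds of bit are different letters, and numbers are written with the least significant bit first. For $0\le i<2^m$, *block* $i$ consists of $m$ cells with addresses $0,\dots,m-1$ whose values spell $i$. Let $Y$ be the concatenation of all blocks in order, followed by an end marker $\lhd$. Put $N=|Y|-1>2^m$.

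Let $C$ consist of these five letters and a blank $\Box$. A *ruler* is a word in $\Box^*u\,\Box^*$, where $u$ is a possibly empty prefix of $Y$.

Suppose that $u$ is a prefix of a sequence of cells followed by $\lhd$. Cut it into blocks after each cell with address $1^n$. By induction on its length, $u$ is a prefix of $Y$ iff the letters present in it obey these rules.

1. The bits of the first address and the values in the first block are 0. A letter is $\lhd$ exactly when it immediately follows a completed block whose values are all 1.
2. Each address bit is repeated in the next cell, flipped iff all earlier address bits of its own cell are 1.
3. Each value is repeated at the same address in the next block, flipped iff all earlier values of its own block are 1.

We build an NFA $B_1$ of polynomial size such that $c$ is a ruler iff $B_1$ accepts $c\otimes e$ for all $e$. It always checks the format of $c$ and rule 1, and it regards $e$ as marking positions.

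If exactly one position is marked and it holds an address bit, $B_1$ checks rule 2 for that bit. If exactly two positions are marked and they hold values in consecutive blocks, $B_1$ checks that the two values obey rule 3 or that the two addresses differ. For the latter it guesses an index $j\le n$ at the start and keeps the $j$th address bit of the current cell. Other markings impose no further condition.

*Computations.* Write configurations of $Z$ as words of length $N-1$, with the state attached to the scanned symbol. Let halting configurations repeat. Let $z=\#z_0\#z_1\#\cdots$ be the computation on $w$, over an alphabet $V$, with positions numbered from 1. There is a function $\Phi$ such that
$$z[i+N]=\Phi(z[i-1],z[i],z[i+1])\qquad(i\ge2).$$
A word $v$ is a prefix of $z$ containing an accepting state iff it has none of the following defects.

- (a) It contains no accepting state, or it does not begin with $\#$, then $w$ with the initial state attached, then blank tape symbols, then $\#$.
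- (b) It has $\#$ at one of the positions $2,\dots,N$, or a letter other than $\#$ at position $N+1$.
- (c) For some $i\ge2$ with $i+N\le|v|$, we have $v[i+N]\ne\Phi(v[i-1],v[i],v[i+1])$.

Defect (a) can be recognised directly. Defect (b) is exhibited by a ruler starting at position 1: either a $\#$ other than the first letter of $v$ is aligned with a bit of the ruler, or a letter other than $\#$ is aligned with $\lhd$. Defect (c) is exhibited by a full copy of $Y$ starting at position $i$, since its $\lhd$ then stands at $i+N$.

Hence there is an NFA $B_2$ of polynomial size such that $v$ has a defect iff $B_2$ accepts $v\otimes c$ for some ruler $c$. Let $B$ be the product of $B_1$ and $B_2$. Then $B\in\mathrm{QA}$ iff every $v$ has a defect, that is, iff $Z$ does not accept $w$. Since 2EXPSPACE is closed under complement, the lemma follows. ∎

#### 3.2.2 High Level Structure of $M(B)$

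We may assume that $B$ has a single initial state $q_0$ and has a transition on every letter from every state.

In the machine $M(B)$, agent $L$ spells $v$ and agent $H$ spells $e$. The word $c$ comes from a secure resolution: $c_i$ is the answer that $L$ *would* receive if it interrupted after $i$ letters. Such answers cannot depend on $H$'s actions, which places $\exists c$ before $\forall e$.

Proposition 1 concerns all traces, including those that simulate $B$ with a badly chosen $c$. An escape state allows these traces to be covered. A separate branch provides traces whose resolutions cannot use the escape.

#### 3.2.3 States, Observations and Transitions of $M(B)$

Let $A_H=\{0,1\}$ and $A_L=V\cup\{?,!\}$. The states are:

- $s_0$, $\mathsf{main}$ and $\mathsf{esc}$;
- *check states* $(q,c)$, for $q$ a state of $B$ and $c\in C$;
- sinks $[y]$, for $y\in C\cup\{\top,\mathsf{ok},\bot\}$.

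Agent $H$ observes $c$ at $(q,c)$, observes $\mathsf{esc}$ at $\mathsf{esc}$, and observes $\bot$ elsewhere. Agent $L$ observes $y$ at $[y]$ and $\bot$ elsewhere.

The first step ignores $L$'s action. If $H$ plays 0, it leads to $\mathsf{main}$ or $\mathsf{esc}$. If $H$ plays 1, it leads to any $(q_0,c)$ or to $\mathsf{esc}$. Later successors are given by the table, in which $a$ is $H$'s action.

| State | $L$ plays $\ell\in V$ | $L$ plays ? | $L$ plays ! |
|---|---|---|---|
| $\mathsf{main}$ | $\mathsf{main}$ or $\mathsf{esc}$ | any $[c]$ with $c\in C$ | $[\bot]$ or $[\mathsf{ok}]$ |
| $(q,c)$ | any $(q',c')$ with $q\xrightarrow{(\ell,c',a)}q'$ in $B$, or $\mathsf{esc}$ | $[c]$ or $[\top]$ | $[\bot]$, and also $[\mathsf{ok}]$ if $q$ is accepting |
| $\mathsf{esc}$ | $\mathsf{esc}$ | $[\top]$ | $[\bot]$ or $[\mathsf{ok}]$ |

We call the first ? or ! after step 1 the *question*, and $L$'s resulting observation the *answer*.

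#### 3.2.4 Correctness of the Construction

**Lemma 3.** *$M(B)\in\mathrm{tRES}$ iff $B\in\mathrm{QA}$. Moreover, $M(B)\in\mathrm{NDS}$ for every $B$.*

*Proof. Only if part.* Let $v=v_1\cdots v_k$ and fix $b_0\in A_L$. Consider the run in which $H$ always plays 0, $L$ plays $b_0\,v\,!$, and the machine stays in $\mathsf{main}$ until it enters $[\mathsf{ok}]$. Let $(f,g)$ be a secure resolution producing its trace. Then $g(b_0\,v\,!)=\mathsf{ok}$.

For $0\le i\le k$, the first $i+1$ letters of this trace can only lead to $\mathsf{main}$. Therefore
$$c_i:=g(b_0v_1\cdots v_i\,?)\in C.$$

Take any $e\in\{0,1\}^k$, and consider the trace produced when $H$ plays $1e$ and $L$ plays $b_0v$. After $i+1$ steps the machine is in a check state or in $\mathsf{esc}$. A question ? at that point is answered $c_i$. By the table, $H$ must then have just observed $c_i$. So $H$ observes $c_0,\dots,c_k$, and every run with this trace stays in check states after $s_0$. A final ! is answered $\mathsf{ok}$, so one of these runs ends with an accepting state of $B$. Thus $B$ accepts $v\otimes c_1\cdots c_k\otimes e$. The word $c_1\cdots c_k$ does not depend on $e$, so $B\in\mathrm{QA}$.

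*If part.* Behaviour in a sink is fixed. To specify a secure resolution it is therefore enough to give $H$'s observations before the question, and the answer as a function of $L$'s actions. We use two kinds of resolution.

The first kind, $\rho(u,c,y,y')$, has parameters $u=b_0v_1\cdots v_k$ with $v=v_1\cdots v_k\in V^*$, a word $c=c_0\cdots c_k\in C^{k+1}$, and $y,y'\in\{\bot,\mathsf{ok}\}$. We allow $y=\mathsf{ok}$ only if $B$ accepts $v\otimes c_1\cdots c_k\otimes e$ for all $e$.

- When $L$ has played $b_0v_1\cdots v_i$, agent $H$ observes $\bot$ if its first action was 0, and $c_i$ otherwise. A question ? is then answered $c_i$. A question ! is answered $\bot$ if $i<k$, and $y$ if $i=k$.
- Once $L$'s actions before the question cease to be a prefix of $u$, agent $H$ observes $\mathsf{esc}$. Then ? is answered $\top$ and ! is answered $y'$.

The table, the completeness of $B$ and the condition on $y$ show that every produced trace is a trace of $M(B)$.

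The second kind, $\sigma(r)$, is given by a run $r$ that avoids $\mathsf{main}$ and ends on entering a sink $[y]$ with $y\notin C$. Let $u$ be $L$'s actions in $r$ before the question.

- While the joint actions agree with those of $r$, agent $H$ observes what it observes in $r$. From the first disagreement until the question, it observes $\mathsf{esc}$.
- The question ? is always answered $\top$. The question ! is answered $\bot$, except that if $r$ ends with !, the sequence $u\,!$ is answered $y$.

Check states and $\mathsf{esc}$ all permit the answers $\top$ and $\bot$. After $L$ has played $u$, the machine can be in the last non-sink state of $r$ or is in $\mathsf{esc}$, according to whether $H$ has followed $r$. Both permit the answer given in $r$. So $\sigma(r)$ is a secure resolution, and it produces the trace of $r$.

Now assume $B\in\mathrm{QA}$. It suffices to cover the trace of each run $r$ that ends on entering a sink $[y]$.

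1. Suppose $r$ visits $\mathsf{main}$. Let $u=b_0v$ be $L$'s actions up to the last visit. If the next state is $\mathsf{esc}$, use $\rho(u,c,\bot,y')$ with any $c$, taking $y'=y$ if the question is !. If the next action is ?, use $\rho(u,c,\bot,\bot)$ with $c_k=y$. If it is !, use $\rho(u,c,y,\bot)$, where $c_1\cdots c_k$ is a witness for $v$ in QA.
2. Suppose $r$ avoids $\mathsf{main}$ and $y\in C$. Then $r$ stays in check states until the question. Use $\rho(u,c,\bot,\bot)$, where $u$ lists $L$'s actions and $c$ lists $H$'s observations before the question.
3. Otherwise use $\sigma(r)$.

Proposition 1 gives $M(B)\in\mathrm{tRES}$.

*Membership in NDS.* For any $B$, an $L$ view with an answer in $C$ is produced by some $\rho(u,c,\bot,\bot)$. Every other $L$ view is produced by a resolution that enters $\mathsf{esc}$ at once. An $L$ view produced by a secure resolution occurs under every $H$ strategy. ∎

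Lemmas 2 and 3 complete the proof of Theorem 2. They also show that the size of $M^\sharp$ is not an artefact of its construction. Write $|M|$ for the length of the description of $M$.

**Corollary 1.** *Every $n$-state machine in tRES is equivalent to a restrictive machine with at most $2^{2^n+n}|O|^2$ states. For some constant $d$, there are infinitely many finite $M\in\mathrm{tRES}$ such that every equivalent restrictive machine has more than $2^{2^{|M|^{1/d}}}$ states.*

*Proof.* The upper bound is given by $M^\sharp$. By the space hierarchy theorem, some language in $\mathrm{DSPACE}(2^{2^n})$ cannot be decided in space $2^{O(2^{\sqrt n})}$. Choose $d$ so that it reduces to tRES with outputs of size at most $n^{d/2}$ for large $n$.

Suppose the lower bound fails for this $d$. Then, apart from finitely many inputs, we can decide tRES by enumerating all machines with at most the stated number of states and testing each for RES and for equivalence with $M$. Both tests take polynomial space. This decides the language in space $2^{O(2^{\sqrt n})}$, a contradiction. ∎

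## 4 Supports of Probabilistic Noninterference

Lemma 1 shows that the existence of a deterministic secure implementation is decidable. Allowing randomisation changes this.

**Theorem 3.** *For finite machines, under many-one reductions:*

1. *membership in sPNI is $\Pi^0_3$-complete;*
2. *the existence of a secure implementation, faithful or not, is $\Pi^0_1$-complete.*

*Both lower bounds hold for scheduled machines in NDS in which $H$ has two actions and observes the entire state.*

When $H$ observes the state, traces and runs correspond one to one. Part 1 then concerns a concrete question: can the machine's own transitions be given positive, history-dependent probabilities that make it secure?

### 4.1 $\Pi^0_3$-Easiness

Let $E_N$ be the conditions on a secure implementation that involve only words of length at most $N$. Only finitely many restrictions of strategies matter at this length. So $E_N$ is a finite, computable system of rational linear constraints, and its feasibility is decidable.

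The solution sets of the $E_N$ form a decreasing sequence of closed subsets of the compact space $[0,1]^{\Gamma^*}$. Hence a secure implementation exists iff every $E_N$ is feasible, which is a $\Pi^0_1$ condition. By the same argument and Proposition 2, $M\in\mathrm{sPNI}$ iff
$$\forall\tau\in\mathrm{Tr}(M)\ \ \exists j\ge1\ \ \forall N:\quad E_N\cup\{p(\tau)\ge1/j\}\text{ is feasible}.$$
This is a $\Pi^0_3$ condition.

### 4.2 $\Pi^0_3$-Hardness

Let $P$ and $Q$ be polynomials in $X_0,\dots,X_d$ with coefficients in $\mathbb N$, where $d\ge1$ and $P$ has a positive constant term. We construct a machine $M(P,Q)$ whose security expresses an inequality between them.

#### 4.2.1 Polynomials as Numbers of Runs

Let $\Sigma=\{1,\dots,d,\#\}$. For $w\in\Sigma^*$, define $\nu(w)\in\mathbb N^{d+1}$ as follows. Coordinate 0 counts the letters before the first $\#$, or all letters if there is no $\#$. Coordinate $j\ge1$ counts the occurrences of $j$ after the first $\#$. Every point with coordinate 0 equal to $i$ is $\nu(w)$ for some $w$ beginning with $1^i\#$.

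For every polynomial $F$ with coefficients in $\mathbb N$, we can construct an NFA with exactly $F(\nu(w))$ accepting runs on each $w$. For the constant 1, one state suffices. For a variable, the automaton selects one of the counted positions. Disjoint union adds numbers of runs, and product multiplies them.

Take such automata for $P$, $Q$ and $X_1$. Name their states by distinct nonzero elements of $\mathbb Z_R$, for a sufficiently large $R$. For $|w|=n$, a sequence in $\mathbb Z_R^{n+1}$ is a *$P$-run* if it is an accepting run on $w$ of the automaton for $P$. Define *$Q$-runs* and *$X_1$-runs* in the same way.

The three kinds are mutually exclusive, and the all-zero sequence is of none of them. The kind of a sequence can be determined in finite memory while reading it interleaved with $w$.

#### 4.2.2 States, Observations and Transitions of $M(P,Q)$

Let $A_H=\{0,1\}$ and $A_L=\Sigma\cup\{?_0,?_1,!\}$. Agent $H$ observes the state, and $L$ observes $\bot$ until a sink is reached. The first step stores $H$'s action $h$. After that, the following two stages alternate, each ignoring the other agent's action.

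**Stage $H$.** Agent $H$ plays $a$, and the machine chooses any $x\in\mathbb Z_R$. We call $x$ a *toss*. The latest $a$ and $x$ are stored.

**Stage $L$.** There are three cases.

- If $L$ plays $?_b$, the machine enters a sink in which $L$ observes $x+ab\bmod R$.
- If $L$ plays a letter of $\Sigma$, it becomes the next letter of $w$. On the first $\#$, the machine chooses whether to raise a *flag*, which is initially down.
- If $L$ plays !, the machine enters a sink in which $L$ observes $\mathsf{yes}$ or $\mathsf{no}$. For $h=1$, the answer is $\mathsf{yes}$ exactly when the tosses form a $P$-run. For $h=0$, the answer must be $\mathsf{yes}$ if the tosses form a $Q$-run, or if the flag is up and they form an $X_1$-run. In the remaining cases with $h=0$, both answers are possible.

The machine stores only the finite information needed to recognise the three kinds of run, not $w$ or the whole toss sequence. It is finite and scheduled.

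It is also in NDS. Under any strategy, every answer to $?_b$ is possible. The answer $\mathsf{no}$ is possible after all-zero tosses. The answer $\mathsf{yes}$ is always possible for $h=0$, and is possible for $h=1$ because $P\ge1$.

#### 4.2.3 Correctness of the Construction

The questions $?_0$ and $?_1$ embed an $R$-valued form of Example 2 in every round. Their availability fixes the distribution of the tosses, even on runs where they are never asked.

**Lemma 4.** *In every secure implementation of $M(P,Q)$, each toss is uniform, conditional on the preceding trace and the current joint action.*

*Proof.* Let $\tau$ be a trace ending just before a toss, and fix $L$'s action $b'$ at the toss. Let $p_a(x)$ be the probability of the extension of $\tau$ in which $H$ plays $a$ and the toss is $x$.

Choose strategies $\pi_0$ and $\pi_1$, both consistent with $\tau$, such that $\pi_a$ plays $a$ at the $H$ view of $\tau$ and they agree on all other views. Let $\lambda$ be the $L$ view of $\tau$ followed by $(b',\bot)(?_b,y)$.

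Consider a trace with $L$ view $\lambda$ that does not extend $\tau$. Its prefix of length $|\tau|$ has the same $L$ view as $\tau$, so it has a different $H$ view. Such a trace contributes equally to $\Pr_{\pi_0}(\lambda)$ and $\Pr_{\pi_1}(\lambda)$. The extensions of $\tau$ contribute $p_a(y-ab)$ to $\Pr_{\pi_a}(\lambda)$.

Security therefore gives
$$p_0(y)=p_1(y-b)\qquad\text{for all }y\in\mathbb Z_R,\ b\in\{0,1\}.$$
So $p_0=p_1$, and $p_1$ is invariant under a cyclic shift. Each sums to $p(\tau)$, so every value equals $p(\tau)/R$. ∎

**Lemma 5.**

1. *$M(P,Q)$ has a secure implementation iff $Q\le P$ on $\mathbb N^{d+1}$.*
2. *Suppose $Q<P$ on $\mathbb N^{d+1}$. Then $M(P,Q)\in\mathrm{sPNI}$ iff for each $i$ there is $\kappa_i>0$ such that*
$$Q+\kappa_iX_1\le P\quad\text{at all points with }X_0=i.\tag{$*$}$$

*Proof.* Below, $n=|w|$ and all polynomials are evaluated at $\nu(w)$.

*Only if parts.* Let $p$ be secure. Let $\pi_h$ play $h$ first and 0 afterwards. Let $\lambda_w$ be the view in which $L$ plays $w$ and then ! at its own stages, plays a fixed action at the other steps, and is answered $\mathsf{yes}$. By Lemma 4,
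$$\Pr\nolimits_{\pi_1}(\lambda_w)=\frac{P}{R^{n+1}},\qquad \Pr\nolimits_{\pi_0}(\lambda_w)\ge\frac{Q}{R^{n+1}}+\Pr\nolimits_{\pi_0}(\text{flag up and }X_1\text{-run}).$$
The two left sides are equal, so $Q\le P$.

Suppose also that $p$ is faithful. Let $H$ follow $\pi_0$ and let $L$ begin with $1^i\#$. For each of the finitely many values of the first $i+1$ tosses, the flag is raised with positive conditional probability. Let $\kappa_i$ be the least of these probabilities.

If $w$ begins with $1^i\#$, Lemma 4 shows that each full toss sequence occurs with the flag up with probability at least $\kappa_i/R^{n+1}$. The last term in the display is thus at least $\kappa_iX_1/R^{n+1}$. This proves $(*)$.

*If parts.* Suppose $(*)$ holds with numbers $\kappa_i\in[0,1)$. Make all tosses uniform. If $i$ letters precede the first $\#$, raise the flag with probability $\kappa_i$, independently of the tosses. When $h=0$ and both answers to ! are possible, answer $\mathsf{yes}$ with probability
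$$\theta_w=\frac{P-Q-\kappa_iX_1}{R^{n+1}-Q-\kappa_iX_1},\qquad i=\nu(w)_0.$$
This lies in $[0,1)$, by $(*)$ and because $P<R^{n+1}$.

Under every strategy, the answer to $?_b$ is uniform, since $x$ is uniform given $a$. The joint distribution of the tosses and the flag does not depend on the strategy. For $h=0$, the answer $\mathsf{yes}$ is compulsory with probability $(Q+\kappa_iX_1)/R^{n+1}$; note that $X_1=0$ if $w$ contains no $\#$. By the choice of $\theta_w$, the total probability of $\mathsf{yes}$ is $P/R^{n+1}$, as it is for $h=1$. So the implementation is secure.

For part 1, take every $\kappa_i=0$. For part 2, replace each given $\kappa_i$ by $\min(\kappa_i,1)/2$. Since $Q<P$, this makes $(*)$ strict. Then $0<\kappa_i<1$ and $0<\theta_w<1$, so the implementation is faithful. ∎

*Proof of Theorem 3.* The upper bounds were shown in Section 4.1. We use the Davis–Putnam–Robinson–Matiyasevich theorem [13]: every recursively enumerable set of tuples is a projection of the set of zeros, in natural numbers, of an integer polynomial. In particular, having no such zero is $\Pi^0_1$-complete.

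For part 2, given an integer polynomial $D$, write $D^2-1=P-Q$, adding 1 to both $P$ and $Q$ if necessary. By Lemma 5, $M(P,Q)$ has a secure implementation iff $D$ has no zero.

For part 1, let $U\subseteq\mathbb N$ be a $\Pi^0_3$ set. Finiteness of a recursively enumerable set is $\Sigma^0_2$-complete [24]. So there is a recursively enumerable $W\subseteq\mathbb N^3$ such that
$$e\in U\iff\text{for every }i,\text{ the set }W_{e,i}=\{k:(e,i,k)\in W\}\text{ is finite}.$$
Choose $D$ so that $(e,i,k)\in W$ iff $D(e,i,k,\bar z)=0$ for some tuple $\bar z$ of natural numbers. Given $e$, write
$$1+X_1\,D(e,X_0,X_1,\dots,X_d)^2=P-Q.$$
Then $Q<P$, and $(*)$ becomes $\kappa_iX_1\le1+X_1D^2$. Where $D\ne0$, this holds for any $\kappa_i\le1$. Where $D=0$, it says $\kappa_iX_1\le1$. So a suitable $\kappa_i>0$ exists iff $W_{e,i}$ is finite. By Lemma 5, $M(P,Q)\in\mathrm{sPNI}$ iff $e\in U$. ∎

**Corollary 2.** *Some finite machine in sPNI has no faithful secure implementation that is computable, and none that is generated by a finite-state probabilistic machine, even with real transition probabilities.*

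*Proof.* In the last construction, let $D$ define the pairs $(i,k)$ such that the $i$th Turing machine halts on empty input after exactly $k$ steps. Each $i$ has at most one $k$, so $M(P,Q)\in\mathrm{sPNI}$.

Let $p$ be faithful and secure, and let $\mu(n)>0$ be the least probability of a trace of length $n$. The number $\kappa_i$ in the proof of Lemma 5 is at least $\mu(2i+3)$. So if the $i$th Turing machine halts, it does so within $1/\mu(2i+3)$ steps. Hence $\mu$ has no computable positive rational lower bound. A computable $p$ would supply such a bound. So would a finite-state probabilistic machine, for which $\mu(n)\ge c^n$ for some rational $c>0$. ∎

## 5 Related Work

The model, the synchronous versions of NDS and RES, and their complexities come from [6]. We know of no earlier treatment of the decision problems for tRES and sPNI.

For deterministic systems, unwinding is complete for transitive noninterference [22]. Van der Meyden [16] proved a completeness result for intransitive policies by first unfolding the system, which is the closest precedent for our question. Zhang [27] leaves complete unwinding characterisations of trace-based properties of nondeterministic systems as future work. Bossi et al. [5] characterise persistent bisimulation-based properties by unwinding. Beutner and Finkbeiner [4] use prophecy variables to obtain completeness for game-based verification of $\forall\exists$ hyperproperties. For the unwindings of [6], Proposition 1 identifies exactly what any trace-preserving transformation can achieve.

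Judging security through resolutions of nondeterminism is an established idea [17, 21]. Those definitions constrain all resolutions of a given kind, whereas tRES asks for enough secure resolutions to cover the traces. Finding a single secure resolution is a synthesis problem with hierarchical information, and the families of Section 3.1 are the usual device for such problems [19].

On machines shaped like Example 2, our two classes correspond to possibilistic locality and to being the support of a no-signalling distribution. These properties have been studied for finite tables of outcomes [2, 12, 23], where they are decidable. The box is due to Popescu and Rohrlich [20], and its many-valued form appears in [3]. Mestel [15] connected nonlocal games with covert channels and proved that capacity is uncomputable when the agents share entanglement. There the channel's probabilities are given, and the nonlocal resource belongs to the attackers. Here the box is part of the system and is used to force its probabilities.

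Using a free choice to make up a difference between two probabilities is an idea from Fijalkow, Kiefer and Shirmohammadi [8], who proved trace refinement of labelled Markov decision processes undecidable. Condition $(*)$ is a form of the big-O problem for weighted automata, also undecidable [7]. Paul et al. [18] force the probabilities of an NFA by means of a numerical acceptance threshold. The inputs to these problems contain numbers. In Lemma 4 the probabilities are forced by the transition relation and security alone.

## 6 Conclusion

Rewriting a machine before searching for an unwinding certifies exactly the unions of deterministic noninterfering machines. For finite machines the method can be automated, but it may need doubly exponentially many states, and deciding whether it succeeds is harder than deciding NDS itself. It also misses machines that can be implemented with no probabilistic leakage at all. For those, no other method can close the gap: by Theorem 3, sPNI has no sound and complete proof system with recursively enumerable proofs.

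The completeness results for probabilities concern implementations that may use the whole history. Corollary 2 shows that requiring a finite-state probabilistic implementation gives a strictly smaller class. We have not determined whether that class is decidable.
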